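# A short analysis of greedy splitting for multiway partition problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *multiway partition problem* (MPP), a finite set is divided into $k$ parts, each containing an element of a given target set, so as to minimize the sum of a submodular function $f$ over the parts. Zhao, Nagamochi and Ibaraki proved that, for nonnegative $f$, greedy splitting comes within a factor of $k-1$ of the optimum, and within $2-\frac2k$ if $f$ is also symmetric or monotone. We give a simpler proof of these results, in their original generality, and of the accompanying results for hypergraphs. When the parts of any feasible solution are sorted by the cost of cutting them off, the $i$th greedy split costs no more than the $i$th part. This replaces the induction of the original proof and reduces every guarantee to two inequalities in one parameter. It also gives the tight guarantee $3-\frac4k$ for nonnegative posimodular submodular functions.

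**Key words.** Approximation algorithm – Greedy splitting – Hypergraph partition – Multiway partition problem – Submodular function

## 1. Introduction

Throughout, $V$ is a set of $n$ elements and $f:2^V\to\mathbf R$ is *submodular*, that is, $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$ for all $X,Y\subseteq V$. One evaluation of $f$ takes time at most $\theta$. We call $f$ *symmetric* if always $f(X)=f(V-X)$, *monotone* if $X\subseteq Y$ implies $f(X)\le f(Y)$, and *posimodular* if always $f(X)+f(Y)\ge f(X-Y)+f(Y-X)$.

A *$k$-partition* $\mathcal P$ divides $V$ into $k$ nonempty disjoint sets, and its *weight* is $f(\mathcal P)=\sum_{W\in\mathcal P}f(W)$. Given a set $T\subseteq V$ of *targets*, a $k$-partition is a *$k$-target-split* if each of its members contains a target.

**Problem 1 (MPP).** For given $V$, $T$, $f$ and an integer $k$ with $2\le k\le |T|$, find a $k$-target-split of least weight.

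We write $opt$ for this weight. An algorithm has *guarantee* $\rho$ if its output weighs at most $\rho\cdot opt$. For the cut function of a graph, MPP is the $k$-way cut problem when $T=V$ and the multiterminal cut problem when $|T|=k$.

### 1.1. Earlier analyses of greedy splitting

The *greedy splitting algorithm* (GSA) starts from $\{V\}$ and, $k-1$ times, divides one member in two as cheaply as possible while keeping a target in every member. Saran and Vazirani [13] used cut trees to prove the guarantee $2-\frac2k$ for the $k$-way cut problem. Maeda, Nagamochi and Ibaraki [10] treated graphs with targets, and Queyranne [12] announced the extension to symmetric functions.

The general result is due to Zhao, Nagamochi and Ibaraki [15]. They showed that the output $\mathcal P_k$ of GSA satisfies

$$f(\mathcal P_k)\le\sum_{j=1}^{k-1}\bigl(f(V_j)+f(V-V_j)\bigr)-(k-2)f(V)\tag{1}$$

for every $k$-target-split $\{V_1,\dots,V_k\}$, in any order. From this they derived the first five rows of Table 1.

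Theirs is the simplest earlier proof of the whole result that we know. It establishes (1) by induction, merging two parts of the comparison partition at each step. A second induction bounds $f(V_j)+f(V-V_j)$. The optimal parts are then numbered separately for the symmetric, monotone and hypergraph cases, and the monotone case requires a heaviest pair of parts. Bérczi, Chandrasekaran, Király and Szabo [1] carry the same induction over to matroid constraints. For graphs, Xiao, Cai and Yao [14] analyze splits into more than two pieces by a different and longer induction.

**Table 1.** Guarantees of GSA proved below, for any target set $T$.

| submodular function $f$ | guarantee | source |
|---|---|---|
| nonnegative | $k-1$ | [15] |
| nonnegative and symmetric | $2-\frac2k$ | [12, 15] |
| nonnegative and monotone | $2-\frac2k$ | [15] |
| hypergraph, type 1$^\dagger$ | $\min\{k,r\}(1-\frac1k)$ | [15] |
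| hypergraph, types 2 and 3$^\dagger$ | $2-\frac2k$ | [15] |
| nonnegative and posimodular | $3-\frac4k$ | this paper |

$^\dagger$ See Subsection 2.4. Hyperedge weights are nonnegative, and $r$ bounds the size of every hyperedge of positive weight.

### 1.2. The present proof

We sort the comparison parts once and apply the pigeonhole principle only to the $i+1$ cheapest of them. This bounds the $i$th split directly, so no induction hypothesis or merged partition is needed. One bookkeeping identity then gives both an upper bound on the output and a lower bound on $opt$ (Theorem 3). Each guarantee follows by estimating a single average. Subsections 2.2 and 2.3 contain the whole argument, and outside results are used only for running times.

The ingredients have the following origins.

- A pigeonhole step and the inequality in Lemma 1 are already in [15]. For entropy functions, Lemma 1 is the familiar monotonicity of mutual information.
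- Discarding the most expensive part goes back to Dahlhaus et al. [3].
- Comparing the $i$th greedy choice with the $i$th term of a sorted solution is the classical argument for the matroid greedy algorithm; see [4].
- For graphs, Gupta, Lee and Li [6, Claim 3.5] sort the optimal parts as we do. They bound every greedy cut by the lightest part, assuming that no proper union of optimal parts is a union of current components. Our Lemma 2 needs no such assumption.

We have not seen Lemma 2 stated, although for graphs it may well be folklore.

For the last row of Table 1, Chandrasekaran and Wang [2] noted the guarantee $3-\frac2k$ when $T=V$. They also proved that a different algorithm achieves $2$ in that case.

## 2. Greedy splitting algorithm (GSA) for MPP

### 2.1. Algorithm description

A *split* of a partition replaces a member $A\cup B$ by disjoint nonempty sets $A$ and $B$. It is *admissible* if both sets contain a target. For any disjoint $A,B\subseteq V$, define the *cost*

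$$c(A,B)=f(A)+f(B)-f(A\cup B)-f(\emptyset).$$

A split raises the weight by $c(A,B)+f(\emptyset)$. Hence a $k$-partition $\mathcal P$ obtained from $\{V\}$ by $k-1$ splits satisfies

$$f(\mathcal P)=b+(\text{total cost of the splits}),\qquad\text{where } b=f(V)+(k-1)f(\emptyset).\tag{2}$$

```
1  P_1 ← {V}
2  for i = 1, ..., k−1 do
3      obtain P_{i+1} from P_i by an admissible split of least cost
4  output P_k
```

**Fig. 1.** The algorithm GSA. Ties are broken arbitrarily.

This is the algorithm M-GSA of [15], and for $T=V$ it is their GSA. Lemma 2 will show that Line 3 always has a candidate, so the output is a $k$-target-split. The implementation is that of [15] and rests on the following results.

**Theorem 1 (Queyranne [11]; Iwata, Fleischer and Fujishige [7]).** *Let $g$ be a submodular function on a set of $p\ge2$ elements, evaluated in time $\theta$. If $g$ is symmetric, it can be minimized over the nonempty proper subsets in $O(p^3\theta)$ time. Any such $g$, symmetric or not, can be minimized over all subsets in $O(\theta p^7\log p)$ time.* □

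**Theorem 2.** *GSA runs in $O(kn^3\theta)$ time if $T=V$, and in $O(k\theta|T|n^7\log n)$ time in general.*

*Proof.* Let $W\in\mathcal P_i$ contain at least two targets. The function $g(S)=f(S)+f(W-S)$ is symmetric and submodular on $W$, and it differs from $c(S,W-S)$ by a constant. If $T=V$, minimize it over the nonempty proper subsets of $W$. Otherwise fix a target $s\in W$ and, for each other target $t\in W$, minimize $g(X\cup\{s\})$ over $X\subseteq W-\{s,t\}$. Apply Theorem 1 and sum over the disjoint members $W$ and the $k-1$ iterations. □

### 2.2. Main lemma

**Lemma 1.** *The cost $c(A,B)$ is nonnegative, and it does not decrease when $A$ and $B$ are enlarged to disjoint supersets.*

*Proof.* We have $c(A,B)=[f(A)-f(\emptyset)]-[f(A\cup B)-f(B)]$. By submodularity, the second bracket does not increase as $B$ grows. Thus $c$ is nondecreasing in $B$, and by symmetry in $A$. In particular $c(A,B)\ge c(A,\emptyset)=0$. □

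Fix any $k$-target-split $\mathcal Q=\{V_1,\dots,V_k\}$. Put $d_j=c(V_j,V-V_j)$, number the parts so that $d_1\le\dots\le d_k$, and let $\bar d$ be the mean of these $k$ numbers.

**Lemma 2 (Main lemma).** *For $1\le i<k$, every $i$-partition of $V$ has an admissible split of cost at most $d_i$.*

*Proof.* Take one target from each of $V_1,\dots,V_{i+1}$. Two of them lie in the same member $W$ of the $i$-partition, say those from $V_h$ and $V_\ell$ with $h<\ell\le i+1$. The split of $W$ into $W\cap V_h$ and $W-V_h$ is then admissible, and Lemma 1 gives

$$c(W\cap V_h,\,W-V_h)\le c(V_h,\,V-V_h)=d_h\le d_i.\qquad\square$$

**Theorem 3.** *For every submodular $f$ and every $k$-target-split $\mathcal Q$,*

$$f(\mathcal P_k)\le b+d_1+\dots+d_{k-1}\le b+(k-1)\bar d,\tag{3}$$

$$f(\mathcal Q)\ge b+\bar d.\tag{4}$$

*Proof.* By Lemma 2 the $i$th split of GSA costs at most $d_i$, so (2) and $d_k\ge\bar d$ give (3). For (4), build $\mathcal Q$ by splitting off $V_k$ first and the other parts afterwards. The first split costs $d_k\ge\bar d$ and the others have nonnegative cost, so (2) applies again. □

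*Remark.* Written out, $b+d_1+\dots+d_{k-1}$ is the right-hand side of (1). Any other order of the parts can only increase that sum. Thus (3) contains the main lemmas of [15] (Lemmas 1 and 4 there). Their statements about $\mathcal P_i$ for $2\le i<k$ follow by taking $i$ in place of $k$. □

### 2.3. Performance analysis

Parts (i)–(iii) of the next theorem are Theorems 4–6 and 12–14 of [15]. They yield the first three rows of Table 1: a nonnegative $f$ satisfies (i), it satisfies (ii) if it is monotone, and it satisfies (iii) with $\alpha=1$ if it is symmetric.

**Theorem 4.** *For a submodular function $f$, GSA has guarantee*

*(i) $k-1$, if $f(V)+(k-1)f(\emptyset)\ge0$;*

*(ii) $2-\frac2k$, if $f(S)\le f(V)+f(\emptyset)$ for every nonempty $S\subseteq V$;*

*(iii) $(1+\alpha)(1-\frac1k)$, if $f(V)\ge0$ and $\sum_jf(V-V_j)\le\alpha\sum_jf(V_j)$ for every $k$-target-split $\{V_1,\dots,V_k\}$;*

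*(iv) $3-\frac4k$, if $f$ is nonnegative and posimodular.*

*Proof.* Let $\mathcal Q$ be optimal and put $R=b+(k-1)\bar d$. By (3) and (4),

$$f(\mathcal P_k)\le R\le opt+(k-2)\bar d.$$

It remains to estimate the mean $\bar d$ of the numbers $d_j=f(V_j)+f(V-V_j)-f(V)-f(\emptyset)$.

(i) Since $b\ge0$, (4) gives $\bar d\le opt$. Hence $R\le(k-1)\,opt$.

(ii) Here $d_j\le f(V_j)$, so $\bar d\le opt/k$ and $R\le(2-\frac2k)\,opt$.

(iii) Here $\bar d\le(1+\alpha)\,opt/k-f(V)-f(\emptyset)$. The definition of $R$ gives $R\le(1+\alpha)(1-\frac1k)\,opt-(k-2)f(V)$, and $f(V)\ge0$.

(iv) Posimodularity for $V$ and $V_j$ gives $f(V-V_j)\le f(V)+f(V_j)-f(\emptyset)$. So $d_j\le2f(V_j)$, whence $\bar d\le2\,opt/k$ and $R\le(3-\frac4k)\,opt$. □

Lemma 2 holds for every $i$-partition, however it was produced. It therefore also covers approximate splitting, treated in Theorems 7 and 18 of [15].

**Corollary 1.** *Let $f(V)\ge0$ and $\rho\ge1$. Suppose that Line 3 makes an admissible split whose weight increase is at most $\rho$ times the least possible one. Then Theorem 4 holds with each guarantee multiplied by $\rho$.*

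*Proof.* The output weighs at most $f(V)+\rho\sum_{i<k}(d_i+f(\emptyset))\le\rho R$, and the proof of Theorem 4 bounds $R$. □

### 2.4. Performance analysis in hypergraphs

Let $(V,E)$ be a hypergraph with $m$ nonempty hyperedges and weights $w(e)\ge0$. Put $D=\sum_{e\in E}|e|$, and let $r$ bound the size of every hyperedge of positive weight. Let $w_{\rm in}(S)$ be the total weight of the hyperedges contained in $S$, and $w_{\rm ex}(S)$ that of the hyperedges meeting both $S$ and $V-S$. The problems of *types 1, 2 and 3* use the submodular functions

$$f_1=\frac{w(E)}k-w_{\rm in},\qquad f_2=w_{\rm ex},\qquad f_3=w_{\rm ex}+w_{\rm in}-\frac{w(E)}k.$$

In the weight of a $k$-partition, a hyperedge meeting $p_e\ge2$ parts is counted $1$, $p_e$ and $p_e-1$ times, respectively. The other hyperedges are not counted.

For the running times we use two known facts. A minimum cut of a hypergraph can be found in $O(n^2\log n+nD)$ time (Klimmek and Wagner [8]). A minimum $s,t$-cut can be found by one maximum flow computation in a network with at most $n+2m$ nodes and $2D+m$ arcs (Lawler [9]).

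**Theorem 5.** *GSA has guarantee $\min\{k,r\}(1-\frac1k)$ for type 1, and $2-\frac2k$ for types 2 and 3. It runs in $O(kn(n\log n+D))$ time if $T=V$. In general it needs $O(k|T|)$ maximum flow computations in networks of the above size.*

*Proof.* A hyperedge $e$ contributes to $c(A,B)$ only if it meets both $A$ and $B$. It then contributes $w(e)$ times the following coefficient.

| | type 1 | type 2 | type 3 |
|---|---|---|---|
| $e\subseteq A\cup B$ | 1 | 2 | 1 |
| $e\not\subseteq A\cup B$ | 0 | 1 | 1 |

Type 2 is covered by Theorem 4(iii) with $\alpha=1$. For types 1 and 3 we have $b=0$ and $d_j=w_{\rm ex}(V_j)$. With $\mathcal Q$ optimal, (3) gives

$$f(\mathcal P_k)\le\Bigl(1-\frac1k\Bigr)\sum_{e:\,p_e\ge2}p_e\,w(e).$$

For type 1 use $p_e\le\min\{k,r\}$, valid when $w(e)>0$. For type 3 use $p_e\le2(p_e-1)$.

The table also shows that $c(S,W-S)$ is the cut function of a weighted hypergraph on $W$ with hyperedges $e\cap W$. So the minimizations in the proof of Theorem 2 become minimum cut computations if $T=V$, and minimum $s,t$-cut computations otherwise. Summing over the members and the iterations gives the stated bounds. □

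For a graph, the hypergraph on $W$ reduces to the induced subgraph, and the flows can be computed in it directly. With the flow algorithm of Goldberg and Tarjan [5], one recovers the running times listed in [15].

## 3. Tight example

Adding a parameter to the example of [15, Theorem 19] shows that the new guarantee is tight as well.

**Theorem 6.** *For each $k\ge2$, neither guarantee (i) nor guarantee (iv) of Theorem 4 can be lowered, even for nonnegative $f$ and $T=V$.*

*Proof.* Let $0<\epsilon<\delta\le k$, and let $V$ be the disjoint union of sets $U$ and $L$ with $|U|=k$ and $|L|=k-1$. Define $\phi(X)=|X|$ for proper subsets $X$ of $U$, and $\phi(U)=k-\delta$. Join a fixed $u\in U$ to each element of $L$ by an edge of weight $(\delta-\epsilon)/2$, and let $g$ be the cut function of this star. Then $f(S)=\phi(S\cap U)+g(S)$ is nonnegative and submodular.

Consider the member of the current partition that contains $U$. A split that divides $U$ costs at least $\delta$, while splitting off $q$ elements of $L$ costs $q(\delta-\epsilon)$. Hence GSA removes the elements of $L$ one by one, and its output weighs

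$$k-\delta+(k-1)(\delta-\epsilon).$$

The partition into $L\cup\{u\}$ and the other $k-1$ singletons weighs $k$. As $\epsilon\to0$, the ratio of the two weights tends to $1+(k-2)\delta/k$. This equals $k-1$ for $\delta=k$, and $3-\frac4k$ for $\delta=2$.

Finally, $f$ is posimodular when $\delta=2$. This is standard for the cut function $g$. For $X,Y\subseteq U$, the quantity $\phi(X)+\phi(Y)-\phi(X-Y)-\phi(Y-X)$ vanishes if $X\cap Y=\emptyset$. Otherwise it equals $2|X\cap Y|-2a$, where $a$ counts how many of $X$ and $Y$ equal $U$. Since $k\ge2$, we have $a\le|X\cap Y|$. □

Tight examples for the symmetric and monotone cases are given in [13] and [1], respectively.

## 4. Conclusion and remark

The guarantees of greedy splitting follow from one comparison: the $i$th split costs at most the $i$th smallest of the numbers $d_j$. Its proof uses only that the cost of a split grows with its two sides, and it is the same with or without targets.

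We have considered only splits into two pieces. For graphs, Xiao, Cai and Yao [14] determined the guarantee when larger splits are made in nondecreasing order of size, and asked for a direct proof. We do not know whether a term-by-term comparison can provide one.

## References

1. Bérczi, K., Chandrasekaran, K., Király, T., Szabo, D.P.: Approximating submodular matroid-constrained partitioning. arXiv:2506.19507 (2025)
2. Chandrasekaran, K., Wang, W.: Approximating submodular $k$-partition via principal partition sequence. arXiv:2305.01069 (2023)
3. Dahlhaus, E., Johnson, D.S., Papadimitriou, C.H., Seymour, P.D., Yannakakis, M.: The complexity of multiterminal cuts. SIAM J. Comput. **23**, 864–894 (1994)
4. Edmonds, J.: Matroids and the greedy algorithm. Math. Program. **1**, 127–136 (1971)
5. Goldberg, A.V., Tarjan, R.E.: A new approach to the maximum flow problem. J. ACM **35**, 921–940 (1988)
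6. Gupta, A., Lee, E., Li, J.: An FPT algorithm beating 2-approximation for $k$-cut. arXiv:1710.08488 (2017)
7. Iwata, S., Fleischer, L., Fujishige, S.: A combinatorial strongly polynomial algorithm for minimizing submodular functions. J. ACM **48**, 761–777 (2001)
8. Klimmek, R., Wagner, F.: A simple hypergraph min cut algorithm. Technical Report B 96-02, Freie Universität Berlin (1996)
9. Lawler, E.L.: Cutsets and partitions of hypergraphs. Networks **3**, 275–285 (1973)
10. Maeda, N., Nagamochi, H., Ibaraki, T.: Approximate algorithms for multiway objective point split problems of graphs (in Japanese). Surikaisekikenkyusho Kokyuroku **833**, 98–109 (1993)
11. Queyranne, M.: Minimizing symmetric submodular functions. Math. Program. **82**, 3–12 (1998)
12. Queyranne, M.: On optimum size-constrained set partitions. Aussois workshop, France (1999), as cited in [15]
13. Saran, H., Vazirani, V.V.: Finding $k$-cuts within twice the optimal. SIAM J. Comput. **24**, 101–108 (1995)
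14. Xiao, M., Cai, L., Yao, A.C.: Tight approximation ratio of a general greedy splitting algorithm for the minimum $k$-way cut problem. arXiv:0811.3723 (2008)
15. Zhao, L., Nagamochi, H., Ibaraki, T.: Greedy splitting algorithms for approximating multiway partition problems. Math. Program. **102**, 167–183 (2005)
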